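# Causal Discovery by Heteroscedasticity with More Invalid Instruments than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heteroscedasticity identifies a linear causal graph under hidden confounding even when every instrument is invalid. Existing methods start from the residuals of a regression on the instruments, so they need few instruments or sparse effects. We ask whether the graph can be learned when the number of instruments $q$ exceeds the sample size $n$ and their effects are dense, so that the residuals cannot be estimated. For standardized instruments and fixed signal strength, we show that consistent recovery is possible if and only if $n/q^{5/6}\to\infty$. The exponent becomes $3/4$ if the errors are mean independent of the instruments, or if the instruments have no co-skewness. It becomes $1/2$ if both conditions hold. These thresholds come with matching finite-sample upper and lower bounds for the causal effects, which allow arbitrarily weak heteroscedasticity. Each missing condition multiplies the effective sample size by $n/(n+q)$. A closed-form estimator attains the bounds. We also extend the recovery guarantees to large graphs and to an unknown instrument covariance.

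## 1 Introduction

Zou, Li and Lin (2026) showed that a linear directed acyclic graph (DAG) can be identified under hidden confounding without a valid instrumental variable (IV). They regress the primary variables on $q$ auxiliary variables $X$ and obtain residuals $Z_1,\dots,Z_p$. The graph is then read from the vectors $\zeta_{ij}=\operatorname{cov}(X,Z_iZ_j)$.

For polygenic traits, the auxiliary variables are numerous and their effects are spread thinly. If $q\gg n$, least squares interpolates the data, and no regression method estimates the residuals consistently. The vectors $\zeta_{ij}$ cannot be estimated consistently either. We ask whether the graph survives the loss of both, and how many observations it then requires.

### 1.1 Related work

The identifying moment condition is due to Lewbel (2012) and was developed for Mendelian randomization by Tchetgen Tchetgen et al. (2021). Rothenhäusler et al. (2015) use a related structure across environments. For a known causal direction, Ye et al. (2024) allow many weak invalid IVs and prove consistency when $q^2/n\to0$. For DAGs, Zou et al. (2026) treat fixed $q$. They also allow very large $q$ when each primary variable has boundedly many ancestors, auxiliary parents and nonzero entries in $\zeta_{ii}$. These guarantees do not cover dense effects with $q>n$.

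With valid IVs, consistency requires the concentration parameter to dominate $\sqrt q$ (Chao and Swanson, 2005; Mikusheva and Sun, 2022). The same square root governs the estimation of explained variance under a known design covariance (Dicker, 2014; Verzelen and Gassiat, 2018). Closest in spirit is Kong and Valiant (2018), who obtain exponents between $1/2$ and $1$ for explained variance when that covariance is unknown. Our exponents $3/4$ and $5/6$ arise although it is known.

Our estimator combines split-sample IV (Angrist and Krueger, 1995) with the use of separate folds for separate nuisance factors (Newey and Robins, 2018). The lower bound hides a non-Gaussian component in random directions, as in Diakonikolas et al. (2017). It controls posterior moments by relative entropy, as in Russo and Zou (2016).

### 1.2 Our contributions

First, we determine the minimax risk for the causal effects, up to constants, in four versions of the model. The sample size thresholds for graph recovery are as follows.

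| | Instruments without co-skewness | General instruments |
|---|---|---|
| $\mathbb E(\varepsilon\mid X)=0$ | $q^{1/2}$ | $q^{3/4}$ |
| $\operatorname{cov}(X,\varepsilon)=0$ only | $q^{3/4}$ | $q^{5/6}$ |

The lower right entry corresponds to the moment conditions of Zou et al. (2026). The lower bounds are the main technical contribution. They apply to all estimators, even those given the causal order. In particular, the square-root rule for many weak instruments fails in three of the four cases.

Second, we attain these bounds with an estimator that needs neither sparsity nor a search over orders. Its first-stage errors may diverge, yet it is rate optimal.

### 1.3 Organization

Section 2 gives the model, Section 3 the minimax theory, and Section 4 the estimator. Section 5 discusses limitations. All proofs are in the Supplement.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\odot$ for the entrywise product. KL and TV denote relative entropy and total variation distance. Constants $c,C>0$ may change between occurrences.

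## 2 Causal graphical model

We observe $n$ independent copies of $(X,Y)\in\mathbb R^q\times\mathbb R^p$, where
$$
Y=V^TY+W^TX+\varepsilon,\qquad \mathbb E\varepsilon=0,\qquad \operatorname{cov}(X,\varepsilon)=0. \tag{1}
$$
The edge set $\mathcal E=\{(i,j):V_{ij}\ne0\}$ is acyclic. The errors may be dependent, and every entry of $W$ may be nonzero. Except in Theorem 4(b), the mean and covariance of $X$ are known, and we standardize so that $\mathbb EX=0$ and $\operatorname{var}(X)=I_q$. The law of $X$ is otherwise unknown.

Let $\alpha=(I-V)^{-1}$, so that $\alpha_{ij}$ is the total effect of $Y_i$ on $Y_j$. Define
$$
a_i=\operatorname{var}(X)^{-1}\mathbb E(XY_i),\qquad Z_i=Y_i-a_i^TX,\qquad \zeta_{ij}=\mathbb E(XZ_iZ_j),
$$
and $\Phi=(\zeta_{11},\dots,\zeta_{pp})$. Model (1) gives $Z=\alpha^T\varepsilon$.

## 3 Minimax theory

### 3.1 Conditions and main results

**Assumption 1.** $\operatorname{cov}(X,\varepsilon_i\varepsilon_j)=0$ for $i\neq j$.

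**Assumption 2.** The smallest eigenvalue of $\Phi^T\Phi$ is at least $\lambda^2$, where $\lambda>0$.

**Assumption 3.** $\|V\|_{\max}\le K$, $\|Y_i\|_{L^6}\le K$ for all $i$, and $\|v^TX\|_{L^6}\le K$ for all unit vectors $v$.

The first two are the identification conditions of Zou et al. (2026), with $\lambda$ quantifying their rank condition. We consider two optional conditions.

- **(M)** $\mathbb E(\varepsilon\mid X)=0$.
- **(S)** $\mathbb E(X_\ell X_mX_r)=0$ unless $\ell=m=r$.

Condition (S) holds if $X$ is symmetric. It also holds if the coordinates of $X$ are independent, however skewed.

For $\mathsf C\subseteq\{\mathrm M,\mathrm S\}$, let $\mathcal P_{\mathsf C}$ be the class of models (1) satisfying Assumptions 1–3 and the conditions in $\mathsf C$. Let $\mathcal P_{\mathsf C}(\beta)$ be the subclass in which every nonzero $|V_{ij}|$ is at least $\beta$. Put
$$
k=2-|\mathsf C|,\qquad n_k=n\Big(\frac{n}{n+q}\Big)^k,\qquad 
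\delta_k=\frac1{\lambda\sqrt{n_k}}+\frac{\sqrt q}{\lambda^2n_k}.
$$
Throughout, $p\ge2$, $K\ge3$, and $\lambda_0\in(0,1]$ is a small absolute constant.

**Theorem 1 (Minimax rate).** *For every $\mathsf C$, $n\ge6$, $q\ge2p$ and $\lambda\le\lambda_0$,*
$$
c\min(1,\delta_k)\ \le\ \inf_{\hat V}\sup_{P\in\mathcal P_{\mathsf C}}\mathbb E\|\hat V-V\|_{\max}\ \le\ C\min(1,\delta_k),
$$
*where $c$ is absolute and $C$ depends only on $(p,K)$.*

**Corollary 1 (Recovery thresholds).** *Fix $p$, $K$, $\lambda\le\lambda_0$ and $\beta\in(0,1]$, and let $q\to\infty$. An estimator with $\sup_{P\in\mathcal P_{\mathsf C}(\beta)}\mathbb P(\hat{\mathcal E}\ne\mathcal E)\to0$ exists if and only if*
$$
n\big/q^{(2k+1)/(2k+2)}\to\infty .
$$

Conditions (M) and (S) are not needed for identification, and they do not affect the rate when $q=O(n)$. Their effect on the rate appears only when the instruments far outnumber the observations.

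### 3.2 Limits on learning causal directions

**Theorem 2 (Lower bound).** *Let $q\ge2p$, $\lambda\le\lambda_0$ and $0<\beta\le c\min(1,\delta_k)$, where $c$ is a small absolute constant. There are priors $\pi_0,\pi_1,\pi_2$ on $\mathcal P_{\mathsf C}$ such that:*

- *under $\pi_0$, $V=0$;*
- *under $\pi_1$, the only nonzero entry of $V$ is $V_{12}=\beta$;*
- *under $\pi_2$, the only nonzero entry of $V$ is $V_{21}=\beta$.*

*The resulting laws $P_0,P_1,P_2$ of the sample satisfy $\mathrm{TV}(P_s,P_0)\le1/8$ for $s=1,2$. In all these models the density of $X$ relative to $\mathcal N(0,I_q)$ lies in $[1/2,3/2]$. If $\mathrm S\in\mathsf C$, then $X$ is exactly Gaussian.*

The idea is as follows. Write $Y=T+Z$ with $T_i=a_i^TX$, and let $R=T-\mathbb E(T\mid Y)$. When $n\ll q$, the other observations predict only a fraction of order $n/q$ of the variance of $R$. If (M) or (S) is dropped, the heteroscedasticity can be made visible only through $R$, which costs a factor $n/q$. If both are dropped, it can be made visible only through even functions of $R$, which costs $(n/q)^2$.

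## 4 Estimation methodology

### 4.1 Estimating the covariance vectors

Take three disjoint folds of size $\lfloor n/6\rfloor$, and let $\mathbb P_r$ denote the average over fold $r$. Set $\hat a_i=\mathbb P_1(XY_i)$, $\check a_j=\mathbb P_2(XY_j)$ and $\hat\kappa=\mathbb P_3(X\odot X\odot X)$. Define
$$
\hat\zeta_{ij}=\begin{cases}
\mathbb P_3\{X(Y_i-X^T\hat a_i)(Y_j-X^T\check a_j)\},&\mathsf C=\emptyset,\\
\mathbb P_3\{XY_i(Y_j-X^T\check a_j)\},&\mathsf C=\{\mathrm M\},\\
\mathbb P_3\{X(Y_iY_j-Y_iX^T\check a_j-Y_jX^T\hat a_i)\}+\hat\kappa\odot\hat a_i\odot\check a_j,&\mathsf C=\{\mathrm S\},\\
\mathbb P_3(XY_iY_j)-\hat\kappa\odot\hat a_i\odot\check a_j,&\mathsf C=\{\mathrm M,\mathrm S\}.
\end{cases}\tag{2}
$$

**Proposition 1.** *On $\mathcal P_{\mathsf C}$, we have $\mathbb E\hat\zeta_{ij}=\zeta_{ij}$ and $\operatorname{var}(\hat\zeta_{ij})\preceq(C/n_k)I_q$, where $C$ depends only on $K$.*

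The squared error of $\hat\zeta_{ij}$ may be of order $q/n_k$, which can diverge. Inner products of independent copies are nevertheless consistent once $n_k\gg\sqrt q$.

### 4.2 Estimating causal effects and directions

Zou et al. (2026) expand $\zeta_{ij}=\Phi\gamma^{(i,j)}$ and find leaves by testing whether $\gamma_i^{(i,j)}$ vanishes. This coefficient is in fact the total effect, so inner products determine $V$ without recursion.

**Proposition 2.** *Under Assumptions 1 and 2, $\zeta_{ij}=\Phi\gamma^{(i,j)}$ for a unique vector $\gamma^{(i,j)}$. It is supported on $i$ and the ancestors of $i$, and $\gamma^{(i,j)}_i=\alpha_{ij}$.*

**Algorithm 1.**

1. Compute $\hat\zeta_{ij}$ by (2), and independent copies $\tilde\zeta_{ij}$ from three further folds. Form $\hat\Phi$ and $\tilde\Phi$.
2. Set $\hat\gamma^{(i,j)}=(\hat\Phi^T\tilde\Phi)^{-1}\hat\Phi^T\tilde\zeta_{ij}$ and $\hat\alpha_{ij}=\hat\gamma_i^{(i,j)}$.
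3. Set $\hat V=I-\hat\alpha^{-1}$, with entries truncated to $[-K,K]$. If an inverse does not exist, set $\hat V=0$.
4. Return $\hat V$ and $\hat{\mathcal E}=\{(i,j):|\hat V_{ij}|>\beta/2\}$.

### 4.3 Theoretical guarantees

**Theorem 3 (Upper bound).** *For $n\ge6$, $P\in\mathcal P_{\mathsf C}$ and $x>0$,*
$$
\mathbb P(\|\hat V-V\|_{\max}\ge x)\le C\delta_k^2/x^2,
$$
*where $C$ depends only on $(p,K)$. Hence $\mathbb P(\hat{\mathcal E}\ne\mathcal E)\le4C\delta_k^2/\beta^2$ on $\mathcal P_{\mathsf C}(\beta)$.*

*Remark 1.* Suppose $p=2$ and $Y_1$ is known to precede $Y_2$. The same proof applies to $\hat\zeta_{11}^T\tilde\zeta_{12}/\hat\zeta_{11}^T\tilde\zeta_{11}$, with Assumption 2 weakened to $\|\zeta_{11}\|\ge\lambda$. Under (M) and for fixed $\lambda$, the effect can therefore be estimated consistently exactly when $q=o(n^{4/3})$. The condition $q=o(n^{1/2})$ of Ye et al. (2024) is much stronger, although they do not need a known covariance.

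*Remark 2.* If $W=0$ is known, the average of $XY_iY_j$ gives the rate $\delta_0$ in all four classes. The losses for $k\ge1$ are thus caused by the unknown effects of the instruments on the means.

**Theorem 4 (Extensions).** *Fix $K,\lambda,\beta>0$.*

*(a) Suppose every node has at most $K$ ancestors, with $p\le q$ otherwise arbitrary. There is $C=C(K,\lambda,\beta)$ such that, if $n\ge Cq^{(2k+1)/(2k+2)}\log q$, a polynomial-time estimator recovers $\mathcal E$ on $\mathcal P_{\mathsf C}(\beta)$ with probability at least $1-1/q$.*

*(b) Fix $p$, and enlarge $\mathcal P_\emptyset(\beta)$ by allowing an unknown covariance $\operatorname{var}(X)\succeq K^{-2}I_q$. There is $c=c(p,K,\lambda,\beta)>0$ such that $\mathcal E$ is uniformly consistently recoverable as $q\to\infty$ whenever $n\ge q^{1-c}$.*

Part (a) allows $p\gg n$. For $\lambda\le\lambda_0$ and small $\beta$, Theorem 2 shows that it is sharp up to the logarithm whenever $p\le q/2$.

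## 5 Discussion

A causal graph can be learned from heteroscedasticity well before the residuals that define the heteroscedasticity can be estimated. The required sample size depends on two features of the model that identification does not use.

The bounds concern the worst case. When (S) fails, the hard models have diffuse co-skewness, and known local dependence among instruments may be cheaper. We do not claim that the exponent in Theorem 4(b) is optimal. We have not derived limiting distributions or studied numerical performance.

---

# Supplement

## S1 Proofs for Section 3

Constants in Sections S1.1–S1.4 are absolute.

### S1.1 A family of models

Let $T,Z\sim\mathcal N(0,I_2)$ be independent, and put $Y=T+Z$. Then $R=T-Y/2\sim\mathcal N(0,I_2/2)$ is independent of $Y$. For $t,y\in\mathbb R^2$, write
$$
z=y-t,\qquad r=t-y/2,\qquad b_j=(1-t_j^2)_+(1-y_j^2)_+\,e^{z_j^2/2}.
$$
Define functions $h_1,h_2,h_3$ of $(t,y)$ as follows.

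| $\mathsf C$ | $h_j$ for $j=1,2$ | $h_3$ |
|---|---|---|
| $\{\mathrm M,\mathrm S\}$ | $\cos z_j-e^{-1/2}$ | $\sin z_1\sin z_2$ |
| $\{\mathrm M\}$ | $\cos z_j-\cos t_j$ | $\sin z_1\sin z_2-\sin t_1\sin t_2$ |
| $\{\mathrm S\}$ | $t_jy_jb_j$ | $t_1y_2b_1b_2$ |
| $\emptyset$ | $\cos r_j-e^{-1/4}$ | $\sin r_1\sin r_2$ |

**Lemma 1.** *Each of these functions $h$ is bounded, Lipschitz, centered, and even in $(t,y)$. Moreover:*

*(i) For some $c_1,c_2,c_3\ne0$, we have $\mathbb E(h_jZZ^T)=c_je_je_j^T$ for $j=1,2$, and $\mathbb E(h_3ZZ^T)=c_3(e_1e_2^T+e_2e_1^T)$.*

*(ii) If $\mathrm M\in\mathsf C$, then $h$ is even in $z$ for fixed $t$. If $\mathrm S\in\mathsf C$, then $\mathbb E(h\mid T)=0$.*

*(iii) If $k\ge1$, then $\mathbb E(h\mid Y)=0$. If $k=2$, then $h$ is even in $r$ for fixed $y$.*

*Proof.* Boundedness, Lipschitz continuity and the parity statements can be read from the table.

In row 1, $h$ is a centered function of $Z$, so $\mathbb E(h\mid T)=0$. In row 2, $\mathbb E(h\mid Y)=0$ because $T$ and $Z$ are exchangeable given $Y$. In row 3, $b_j$ times the density of $(T_j,Y_j)$ is the product of an even function of $t_j$ and an even function of $y_j$. Both conditional means therefore vanish. In row 4, $h$ is a centered function of $R$, so $\mathbb E(h\mid Y)=0$.

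The zero entries in (i) follow because $h_j$ is centered and depends only on $(t_j,y_j)$, while $h_3$ is odd in each such pair. Finally, $c_2=c_1$, and direct integration gives
$$
(c_1,c_3)=\begin{cases}(-e^{-1/2},\ e^{-1})&\text{in rows 1 and 2},\\ \big(-2\mathbb E(T_1^2Y_1^2b_1),\ -\mathbb E(T_1^2b_1)\mathbb E(Y_1^2b_1)\big)&\text{in row 3},\\ (-e^{-1/4}/4,\ e^{-1/2}/4)&\text{in row 4}.\end{cases}\qquad\square
$$

Let $d=\lfloor(q-p+2)/4\rfloor$, so that $q/16\le d\le q$. Fix unit vectors $w_1,w_2,u_1,u_2\in\mathbb R^d$, a source $s\in\{1,2\}$, and $\beta\in[0,1]$. Put
$$
(\theta_1,\theta_2,\theta_3)=3\sqrt{\pi/2}\,\lambda\,(1/c_1,\ 1/c_2,\ \beta/c_3).
$$
Choose $\lambda_0$ so that $|\theta_jh_j|\le1/2$ always. One observation is generated in two steps.

1. Draw independently $G_1,G_2\sim\mathcal N(0,I_d)$, $Z\sim\mathcal N(0,I_2)$ and a uniform label $J\in\{1,2,3\}$. Set $T_j=w_j^TG_j$ and $Y=T+Z$.
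2. Given these, draw $N=(N_1,N_2)$ with density
$$
1+\theta_Jh_J(T,Y)\,\sigma_J(N) \tag{3}
$$
relative to $\mathcal N(0,I_{2d})$. Here $\sigma_j(N)=\operatorname{sgn}(u_j^TN_j)$ for $j=1,2$, and $\sigma_3=\sigma_s$.

The first $4d$ coordinates of $X$ are $(G,N)$. For each $j\ge3$, add an independent pair $(X'_j,Y_j)$ with density
$$
1-\lambda\sqrt{\pi e/2}\,\operatorname{sgn}(x)(\cos y-e^{-1/2})
$$
relative to $\mathcal N(0,I_2)$. This pair has standard normal marginals, $\mathbb E(Y_j\mid X_j')=0$ and $\mathbb E(X_j'Y_j^2)=\lambda$. Fill the remaining coordinates of $X$ with independent standard normals.

**Lemma 2.** *This law belongs to $\mathcal P_{\mathsf C}$, with $V_{s,3-s}=\beta$ and all other entries of $V$ zero. It has the properties of $X$ stated in Theorem 2.*

*Proof.* By independence, the added pairs contribute only orthogonal columns of length $\lambda$ to $\Phi$, and zero vectors $\zeta_{ij}$ for $i\ne j$. It suffices to treat the main block.

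The density of $(G,N,Z)$ relative to the standard Gaussian is
$$
1+\tfrac13\sum_{j=1}^3\theta_jh_j\sigma_j\in[1/2,3/2].
$$
The perturbation is odd in $N$, and it is even and centered in $(G,Z)$. It is therefore orthogonal to all polynomials of degree at most two. Thus $X$ is standardized, $\mathbb EZ=0$ and $\operatorname{cov}(X,Z)=0$, so $Z$ is the regression residual.

Let $\bar u_j\in\mathbb R^q$ be $u_j$ placed in the block $N_j$. Lemma 1(i) gives
$$
\zeta_{11}=\lambda\bar u_1,\qquad\zeta_{22}=\lambda\bar u_2,\qquad\zeta_{12}=\beta\lambda\bar u_s.
$$
Set $\varepsilon_s=Z_s$, $\varepsilon_{3-s}=Z_{3-s}-\beta Z_s$ and $W=(a_1,\dots,a_p)(I-V)$. Then (1) and Assumptions 1 and 2 hold. Assumption 3 follows from the density bound and $Y_1,Y_2\sim\mathcal N(0,2)$. By Lemma 1(ii), $Z$ is symmetric given $X$ if $\mathrm M\in\mathsf C$, and $X$ is Gaussian if $\mathrm S\in\mathsf C$. $\square$

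The added variables have a fixed law, so we omit them from now on.

### S1.2 An information bound

Let $u_1,u_2$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. Let $w=(w_1,w_2)$ have any prior independent of $u=(u_1,u_2)$. The two sampling steps make sense even if the $w_j$ are not unit vectors.

Let $Q_s$ be the resulting mixture law of $(G^{(i)},Y^{(i)},J^{(i)},N^{(i)})_{i\le n}$. Let $Q_0$ be the same law with $\beta=0$. We condition on the labels throughout, and define
$$
\mathcal F_0=\sigma\big(G^{(i)},Y^{(i)}:i\le n\big),\qquad h^{(i)}=h_{J^{(i)}}(T^{(i)},Y^{(i)}),\qquad 
\bar h_i=\mathbb E\big(h^{(i)}\mid\mathcal F_0,(T^{(\ell)})_{\ell\ne i}\big).
$$

**Lemma 3.** *Suppose $\|\bar h_i\|_{L^4}\le\mu$ for all $i$ and all label sequences. With $\mathcal I=n\lambda^2\mu^2$,*
$$
\mathrm{KL}(Q_s\|Q_0)\le C\beta^2\,\mathcal I\,\min\{1,(1+\mathcal I)/d\}.
$$

*Proof.* Order the observations so that those with label 3 come last. Let $\mathcal F_i$ be generated by $\mathcal F_0$ and $N^{(1)},\dots,N^{(i)}$. All expectations are under $Q_s$. Write $\theta^{(i)}=\theta_{J^{(i)}}$, $\sigma^{(i)}=\sigma_{J^{(i)}}(N^{(i)})$ and
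$$
m_i=\mathbb E(h^{(i)}\mid\mathcal F_{i-1},u).
$$
Given $\mathcal F_0$ and $(T^{(\ell)})_{\ell\ne i}$, the variables $u,N^{(1)},\dots,N^{(i-1)}$ are independent of $T^{(i)}$. Hence $m_i=\mathbb E(\bar h_i\mid\mathcal F_{i-1},u)$, and $\|m_i\|_{L^4}\le\mu$. By (3), the density of $N^{(i)}$ given $(\mathcal F_{i-1},u)$ is $1+\theta^{(i)}m_i\sigma^{(i)}$.

*Step 1: information about $u$.* Let $L_i=\prod_{\ell\le i}(1+\theta^{(\ell)}m_\ell\sigma^{(\ell)})$, and let $\bar L_i$ be its average over the prior of $u$. Since $u$ is independent of $\mathcal F_0$, the relative entropy of its posterior given $\mathcal F_i$ from its prior is
$$
D_i=\mathbb E(\log L_i-\log\bar L_i\mid\mathcal F_i)\ge0.
$$
We have
$$
\log L_i\le\sum_{\ell\le i}(\theta^{(\ell)}m_\ell)^2+\sum_{\ell\le i}\theta^{(\ell)}m_\ell\big(\sigma^{(\ell)}-\theta^{(\ell)}m_\ell\big).
$$
The first sum has $L^2$ norm at most $C\mathcal I$. The second is a martingale, because $\mathbb E(\sigma^{(\ell)}\mid\mathcal F_{\ell-1},u)=\theta^{(\ell)}m_\ell$. Its variance is at most $C\mathcal I$. Also $\mathbb E(1/\bar L_i)=1$, so $\mathbb P(-\log\bar L_i>x)\le e^{-x}$. Jensen's inequality now gives $\|D_i\|_{L^2}\le C(1+\mathcal I)$.

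*Step 2: posterior second moments.* Let $\Lambda_i=\|\mathbb E(u_su_s^T\mid\mathcal F_i)\|\le1$. For a unit vector $v$, the variable $\sqrt d\,v^Tu_s$ is 1-sub-Gaussian under the prior. The prior mean of $\exp\{d(v^Tu_s)^2/4\}$ is therefore at most $\sqrt2$. The Donsker–Varadhan inequality yields $\Lambda_i\le(4D_i+2)/d$, so
$$
\|\Lambda_i\|_{L^2}\le C\min\{1,(1+\mathcal I)/d\}. \tag{4}
$$

*Step 3: chain rule.* The laws $Q_s$ and $Q_0$ agree on $\mathcal F_i$ until the first label 3. For an observation with label 3, the density of $N^{(i)}$ given $\mathcal F_{i-1}$ is $1$ under $Q_0$. Under $Q_s$ it is $1+\theta_3f_i(N_s^{(i)})$, where
$$
f_i(x)=\mathbb E'\{m_i\operatorname{sgn}(u_s^Tx)\},\qquad\mathbb E'=\mathbb E(\,\cdot\mid\mathcal F_{i-1}).
$$
Bounding each conditional relative entropy by the $\chi^2$ divergence gives
$$
\mathrm{KL}(Q_s\|Q_0)\le\theta_3^2\sum_{i:J^{(i)}=3}\mathbb E\|f_i\|^2,
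$$
where the norm is that of $L^2(\mathcal N(0,I_d))$.

For unit vectors $v,v'$, the Gaussian inner product of $\operatorname{sgn}(v^Tx)$ and $\operatorname{sgn}(v'^Tx)$ is
$$
\tfrac2\pi\arcsin(v^Tv')=\sum_{j\ge1}\omega_j(v^Tv')^j,\qquad\omega_j\ge0,\quad\sum_j\omega_j=1.
$$
Thus $\|f_i\|^2=\sum_j\omega_j\|\mathbb E'(m_iu_s^{\otimes j})\|^2$, with the Euclidean norm on tensors.

For any scalar variable $\xi$, Cauchy–Schwarz gives $\|\mathbb E'(\xi u_s)\|^2\le\Lambda_{i-1}\mathbb E'\xi^2$. Apply this to each coordinate $\xi$ of $m_iu_s^{\otimes(j-1)}$ and sum. Since $\|u_s\|=1$, we obtain $\|f_i\|^2\le\Lambda_{i-1}\mathbb E'm_i^2$. Hence $\mathbb E\|f_i\|^2\le\mu^2\|\Lambda_{i-1}\|_{L^2}$. The claim follows from (4) and $|\theta_3|\le C\beta\lambda$, after averaging over the labels. $\square$

### S1.3 Leave-one-out prediction

**Lemma 4.** *Let $k\ge1$ and $n\le d$, and let $w_1,w_2\sim\mathcal N(0,I_d/d)$ be independent. Then $\|\bar h_i\|_{L^4}\le C\{(n/d)^{k/2}+d^{-1/2}\}$.*

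*Proof.* Let $\Pi_j$ project onto the span of $(G_j^{(\ell)})_{\ell\ne i}$. Condition on all $G^{(\ell)}$ and on $(T^{(\ell)},Y^{(\ell)})_{\ell\ne i}$. This reveals $\Pi_jw_j$ and nothing else about $w_j$. The variables $T_j^{(i)}$ are then independent $\mathcal N(\xi_j,v_j)$, with
$$
\xi_j=w_j^T\Pi_jG_j^{(i)},\qquad v_j=\|(I-\Pi_j)G_j^{(i)}\|^2/d.
$$
Here $dv_j\sim\chi^2_{d-n+1}$. Given the $G^{(\ell)}$, the variable $\xi_j$ is centered normal with a variance distributed as $\chi^2_{n-1}/d$. Therefore
$$
\|\xi_j\|_{L^8}\le C\sqrt{n/d},\qquad\|v_j-1\|_{L^{16}}\le C(n/d+d^{-1/2}).
$$

Now condition also on $Y^{(i)}=y$. The variables $T_j^{(i)}-y_j/2$ are independent normals with variances $v_j/(1+v_j)$ and means
$$
\rho_j=\frac{\xi_j+(v_j-1)y_j/2}{1+v_j}.
$$
Since $\|Y_j^{(i)}\|_{L^{16}}\le C$, Hölder's inequality gives $\|\rho_j\|_{L^8}\le C\sqrt{n/d}$.

Let $h=h_{J^{(i)}}$. As $h$ is Lipschitz, replacing both variances by $1/2$ changes $\bar h_i$ by at most $C\sum_j|v_j-1|$. After this replacement it equals
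$$
F_y(\rho)=\mathbb E\,h(y/2+\rho+R,\ y),\qquad R\sim\mathcal N(0,I_2/2).
$$
This is a Gaussian convolution of a bounded function, so its first two derivatives are bounded uniformly in $y$. By Lemma 1(iii), $F_y(0)=0$, and $F_y$ is even if $k=2$. Hence $|F_y(\rho)|\le C\|\rho\|^k$. Taking $L^4$ norms and using $n/d\le(n/d)^{k/2}$ completes the proof. $\square$

### S1.4 Proof of Theorem 2

Let $C_0\ge1$ be a constant chosen below. The prior $\pi_s$ uses the models of Lemma 2 with source $s$, and $\pi_0$ uses $\beta=0$. The vectors $u_j$ are drawn as in Section S1.2.

*Case A: $k=0$ or $d\le C_0n$.* Use the first row of the table, whose models belong to all four classes, and fix unit vectors $w_j$. Then $P_s$ is $Q_s$ with the labels removed. Lemma 3 applies with $\mu\le C$. Since $n\le Cn_k$ in this case, $\mathcal I\le C\lambda^2n_k$.

*Case B: $k\ge1$ and $d>C_0n$.* Use the row for $\mathsf C$, and draw independent $g_1,g_2\sim\mathcal N(0,I_d/d)$. The prior $\pi_s$ uses $w_j=g_j/\|g_j\|$, while $Q_s$ uses $w_j=g_j$.

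Given $(g,u)$, compare the laws of one observation under these two choices, with scores $T$ and $T'$. Given $G$, the relative entropy for $Y$ is $\|T-T'\|^2/2$. Given $(G,Y,J)$, that for $N$ is at most $C\|T-T'\|^2$, because (3) is at least $1/2$ and $h$ is Lipschitz. Furthermore,
$$
\mathbb E\|T-T'\|^2=\sum_j\mathbb E(\|g_j\|-1)^2\le\sum_j\mathbb E(\|g_j\|^2-1)^2=4/d.
$$
Retain the labels in $P_s$. Convexity and Pinsker's inequality give
$$
\mathrm{TV}(P_s,Q_s)\le C\sqrt{n/d},\qquad s=0,1,2. \tag{5}
$$
Choose $C_0$ so that this is at most $1/32$. By Lemma 4, we may take $\mathcal I\le C\lambda^2\{n(n/d)^k+n/d\}\le C(\lambda^2n_k+1)$.

In both cases, with $x=\lambda^2n_k$, Lemma 3 gives
$$
\mathrm{KL}(Q_s\|Q_0)\le C\beta^2\big(1+\min\{x,x^2/q\}\big)\le C\beta^2(1+\delta_k^{-2}) \tag{6}
$$
for every $\beta\le1$. If $\beta\le c\min(1,\delta_k)$ with $c$ small, Pinsker's inequality gives $\mathrm{TV}(Q_s,Q_0)\le1/16$. Together with (5), this proves the theorem. $\square$

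### S1.5 Proofs of Theorem 1 and Corollary 1

The upper bound in Theorem 1 follows by integrating Theorem 3 and using $\|\hat V-V\|_{\max}\le2K$. For the lower bound, take $\beta=c\min(1,\delta_k)$ in Theorem 2. Under $\pi_0$ or $\pi_1$, any estimator has $|\hat V_{12}-V_{12}|\ge\beta/2$ with probability at least $7/16$.

For the corollary, note that $n_k$ is within a factor 4 of $\min\{n,n^{k+1}/q^k\}$. The stated condition is therefore equivalent to $\delta_k\to0$, and Theorem 3 gives sufficiency.

If the condition fails, then along a subsequence $\delta_k$ is bounded below and $n/d\to0$. There (6) is bounded, and the error (5), when present, vanishes. The Bretagnolle–Huber inequality $\mathrm{TV}\le1-e^{-\mathrm{KL}}/2$ keeps $\mathrm{TV}(P_1,P_0)$ away from one. Both priors lie in $\mathcal P_{\mathsf C}(\beta)$ and have different graphs, so consistent recovery is impossible. $\square$

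## S2 Proofs for Section 4

Let $\xi,\xi'\in\mathbb R^q$ be independent, with covariances at most $\tau I$ and $\tau'I$. Expanding around the means gives
$$
\operatorname{var}(\xi^T\xi')\le\tau\|\mathbb E\xi'\|^2+\tau'\|\mathbb E\xi\|^2+q\tau\tau'. \tag{7}
$$

### S2.1 Proof of Proposition 1

By independence of the folds, the mean of (2) is unchanged when $\hat a_i,\check a_j$ are replaced by $a_i,a_j$. Under (M), $\mathbb E\{X(a_i^TX)Z_j\}=0$. Under (S), $\mathbb E\{X(a_i^TX)(a_j^TX)\}=\kappa\odot a_i\odot a_j$, where $\kappa=\mathbb E\hat\kappa$. Substituting $Y_i=a_i^TX+Z_i$ proves unbiasedness in each case.

By Assumption 3, $\hat a_i$ and $\check a_j$ have bounded means and covariances at most $(C/n)I$. For a unit vector $v$, the variable $v^T\hat\zeta_{ij}$ is a signed sum of at most four terms of the following types.

(a) The term $\mathbb P_3\{(v^TX)Y_iY_j\}$ has variance at most $C/n$.

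(b) Consider $\xi^T\check a_j$ with $\xi=\mathbb P_3\{(v^TX)Y_iX\}$, or its analogue with $\hat a_i$. By Hölder's inequality, $\xi$ has bounded mean and covariance at most $(C/n)I$. By (7), the term has variance at most $C(1/n+q/n^2)=C/n_1$.

(c) Consider $\hat a_i^T\xi$ with $\xi=\mathbb P_3\{(v^TX)XX^T\}\check a_j$. For a unit vector $v'$, the variable $v'^T\xi$ is of type (b), with $v'^TX$ in place of $Y_i$. So $\xi$ has bounded mean and covariance at most $(C/n_1)I$. By (7), the term has variance at most $C/n_2$.

(d) The centered version of $\hat\kappa\odot\hat a_i\odot\check a_j$ is
$$
(\hat\kappa-\kappa)\odot a_i\odot a_j+\hat\kappa\odot(\hat a_i-a_i)\odot a_j+\hat\kappa\odot\hat a_i\odot(\check a_j-a_j).
$$
Take the inner product with $v$. The first summand has $L^2$ norm at most $Cn^{-1/2}\sum_\ell|v_\ell a_{i\ell}a_{j\ell}|\le Cn^{-1/2}$. Conditioning on folds 1 and 3 bounds the second moment of the third by $(C/n)\sum_\ell v_\ell^2\,\mathbb E\hat\kappa_\ell^2\,\mathbb E\hat a_{i\ell}^2\le C/n$. Conditioning on fold 3 bounds the second in the same way.

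Type (b) occurs only if $k\ge1$, and type (c) only if $k=2$. $\square$

### S2.2 Proof of Proposition 2

Write $\ell\preceq m$ if $\ell=m$ or $\ell$ is an ancestor of $m$. The matrices $\alpha$, $B=\alpha\odot\alpha$ and $B^{-1}$ have unit diagonal and are supported on this relation.

Let $\eta_m=\mathbb E(X\varepsilon_m^2)$. As in Zou et al. (2026), Assumption 1 and $Z=\alpha^T\varepsilon$ give $\zeta_{ij}=\sum_m\alpha_{mi}\alpha_{mj}\eta_m$. In particular $\Phi=(\eta_1,\dots,\eta_p)B$. Hence $\zeta_{ij}=\Phi\gamma^{(i,j)}$ with
$$
\gamma_\ell^{(i,j)}=\sum_m(B^{-1})_{\ell m}\alpha_{mi}\alpha_{mj}. \tag{8}
$$
Uniqueness follows from Assumption 2. A nonzero summand requires $\ell\preceq m\preceq i$. For $\ell=i$ this forces $m=i$, and the sum equals $\alpha_{ij}$. $\square$

### S2.3 Proof of Theorem 3

Write $\Phi=OL$ with $O^TO=I_p$ and $\|L^{-1}\|\le1/\lambda$. Fix $(i,j)$ and put $\gamma=\gamma^{(i,j)}$, which is bounded by (8). Define
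$$
E=(\hat\Phi-\Phi)L^{-1},\qquad\tilde E=(\tilde\Phi-\Phi)L^{-1},\qquad e=\tilde\zeta_{ij}-\tilde\Phi\gamma .
$$
These are centered, and $E$ is independent of $(\tilde E,e)$. By Proposition 1, the columns of $E$ and $\tilde E$, and the vector $e/\lambda$, have covariances at most $C(\lambda^2n_k)^{-1}I$.

Let $\Delta=O^T\tilde E+E^TO+E^T\tilde E$. When $\|\Delta\|\le1/2$,
$$
\hat\gamma^{(i,j)}-\gamma=L^{-1}(I+\Delta)^{-1}(O+E)^Te.
$$
By (7), both $\mathbb E\|\Delta\|^2$ and $\lambda^{-2}\mathbb E\|(O+E)^Te\|^2$ are at most $C\delta_k^2$. For $x\le1$, Markov's inequality shows that $\hat\alpha$ is defined and $\|\hat\alpha-\alpha\|<x$, except with probability at most $C\delta_k^2/x^2$.

Since $\|\alpha^{-1}\|\le1+pK$, matrix inversion is $C$-Lipschitz on a ball of radius $c$ about $\alpha$. This proves the claim for $x\le c$. Increasing $C$ extends it to $x\le2K$, and truncation makes the probability zero for $x>2K$. $\square$

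### S2.4 Proof of Theorem 4

*(a)* Constants here depend only on $(K,\lambda)$. Split the sample into $\lceil32\log q\rceil$ batches of size $n'$. Estimate each $\zeta_{\ell\ell}^T\zeta_{ij}$ by the median over batches of $\hat\zeta_{\ell\ell}^T\tilde\zeta_{ij}$.

The vectors $\zeta_{ij}$ are bounded by Assumption 3. By Proposition 1 and (7), each batch has error at most
$$
\epsilon=C\{(n'_k)^{-1/2}+\sqrt q/n_k'\}
$$
with probability at least $3/4$. By Hoeffding's inequality, all medians have error at most $\epsilon$, except with probability $p^3q^{-4}\le1/q$. We work on this event. The sample size condition makes $\epsilon$ smaller than any prescribed constant.

We now have entrywise estimates $\hat H,\hat b$ of $H=\Phi^T\Phi$ and $b=\Phi^T\zeta_{ij}$. By (8) and the bound on ancestors, $\gamma=\gamma^{(i,j)}$ has at most $K+1$ nonzero entries, and $\|\gamma\|_1\le C_1$. Following Candès and Tao (2007), let $\hat\gamma$ minimize the $\ell_1$ norm subject to
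$$
\|\hat H\hat\gamma-\hat b\|_\infty\le(C_1+1)\epsilon .
$$
Then $\gamma$ is feasible. So $D=\hat\gamma-\gamma$ satisfies $\|D\|_1\le2\sqrt{K+1}\,\|D\|$ and $\|HD\|_\infty\le C\epsilon$. It follows that
$$
\lambda^2\|D\|^2\le D^THD\le C\epsilon\|D\|.
$$
Thus $\hat\alpha_{ij}=\hat\gamma_i$ has error at most $C_2\epsilon$.

Set the diagonal of $\hat\alpha$ to one, and set to zero all other entries of magnitude at most $C_2\epsilon$. The result is supported on the ancestor relation and has entrywise error at most $2C_2\epsilon$. Entry $(i,j)$ of its inverse is a polynomial of bounded size in the entries indexed by $j$ and its ancestors. Therefore $\|I-\hat\alpha^{-1}-V\|_{\max}\le C\epsilon<\beta/2$, and thresholding recovers $\mathcal E$.

*(b)* As in Kong and Valiant (2018), we approximate the inverse covariance by a polynomial. Let $\Sigma=\operatorname{var}(X)$, so that $K^{-2}I\preceq\Sigma\preceq K^2I$. Fix an integer $L\ge1$ and take $4L+2$ equal folds. Starting at $\hat a_i^{(0)}=0$ and using a new fold at each step, set
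$$
\hat a_i^{(r)}=\hat a_i^{(r-1)}+K^{-2}\,\mathbb P_r\{X(Y_i-X^T\hat a_i^{(r-1)})\},\qquad r\le L.
$$
Then $\mathbb E\hat a_i^{(r)}=a_i-(I-K^{-2}\Sigma)^ra_i$. The final bias is at most $C\varrho^L$, where $\varrho=1-K^{-4}$ and $C$ does not depend on $L$.

Extend the definition of $n_r$ to all $r\ge0$. Induction using (7) gives $\operatorname{var}(\hat a_i^{(r)})\preceq(C_L/n_{r-1})I$. Insert two independent copies of the final iterates in the first line of (2). Steps (b) and (c) of Section S2.1 now give the variance bounds $C_L/n_L$ and $C_L/n_{2L}$. Also $\|\mathbb E\hat\zeta_{ij}-\zeta_{ij}\|\le C\varrho^L$ by Hölder's inequality.

If $n\ge q^{1-c}$ with $c<1/(4L+2)$, then $n_{2L}/\sqrt q\to\infty$. By (7), the inner products used in Algorithm 1 have errors at most $C\varrho^L+o_P(1)$, uniformly over the class. By Assumption 2 and Proposition 2, $V$ is a Lipschitz function of these inner products on a neighborhood of their true values. Its radius and Lipschitz constant depend only on $(p,K,\lambda)$. Choosing $L$ large in terms of $(p,K,\lambda,\beta)$ gives $\|\hat V-V\|_{\max}<\beta/2$ with probability tending to one. $\square$
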